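# A Sharp Coverage Threshold for Sampling-Based Inconsistency Minimization in Probabilistic Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The inconsistency of a probabilistic dependency graph (PDG) can be approximated by stochastic gradient descent (SGD) on a Bayesian network, using a biased plug-in gradient and a heuristic source-coverage regularizer. We determine how much coverage this method needs. For batch size $N$ and a belief with confidence $\beta$ and $d$ target values, the critical coefficient is $\beta(d-1)/N$. At this value, for almost all beliefs and every initialization, SGD on a cluster-equivalent network converges almost surely to within $O(1/N)$ of the inconsistency. Below it by any fixed factor, SGD can lose a constant per unit of confidence, and we compute the worst-case constant exactly. The failure occurs on consistent naive Bayes models, from uniform initialization, at batch sizes up to exponential in the number of variables.

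## 1 Introduction

A learner that evaluates itself on its own samples sees little of the situations it considers unlikely. This matters when reconciling conditional beliefs, because a belief about $T$ given $S=s$ can be satisfied in two ways: by matching it, or by making $s$ improbable.

PDGs (Richardson & Halpern, 2021) formalize reconciliation as the minimization of a convex incompatibility. Anonymous (2026) minimize it by sampling from a parameterized Bayesian network (BN). They show that the exact objective has no suboptimal finite-logit local minima when the BN is cluster-equivalent, and that their plug-in gradient has bias $O(1/N)$ at each fixed parameter. They also add a coverage regularizer to keep source values from disappearing early, and tune its coefficient experimentally.

We ask: **how much coverage is needed, and what is lost with less?** The two facts above suggest that a large batch needs none. This is false. The plug-in gradient is the exact gradient of a different objective, whose extra term rewards making source values rare. That objective can have bad local minima at every batch size.

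Coverage removes them at a sharp threshold. Write the coefficient as $\lambda=\kappa\beta/N$. As $N\to\infty$, the worst-case error of SGD per unit of confidence is an explicit function $\Delta_d(\kappa)$. It equals $\log d$ at $\kappa=0$ and vanishes exactly when $\kappa\ge d-1$.

## 2 Related Work

Richardson et al. (2023) compute inconsistency in polynomial time at bounded treewidth by convex programming. We study the sampling method of Anonymous (2026), for which we know of no earlier optimization guarantee.

Davis & Recht (2025) and Tajwar et al. (2026) show that count-dependent score weights for binary rewards give exact gradients of polynomial objectives, including a harmonic-number approximation of the logarithm. Theorem 1 applies their binomial calculation, which also underlies Rosenthal's (1973) potential, to contingency tables. For a single prompt their objectives are monotone transforms of the original one. Ours acquires new minima.

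Policy-gradient guarantees for convex functions of an occupancy measure (Zhang et al., 2020; Barakat et al., 2025) use smoothness and accurate gradients. Here the true objective is nonsmooth at the boundary, and the one actually descended can be nonconvex. For linear objectives, softmax gradient methods converge globally (Agarwal et al., 2021) and explore automatically (Mei et al., 2024; Robertson et al., 2025). Lemma 3 adapts those ideas to varying payoffs. Li et al. (2021) prove exponential *time* lower bounds with exact gradients, whereas our lower bound concerns the *batch size* and allows unlimited time.

## 3 Preliminaries

**PDGs.** Variables are finite, and $\mathcal VX$ is the set of values of $X$. A PDG $\mathcal M$ on variables $\mathcal X$ has arcs $S\xrightarrow{a}T$ with $S\cap T=\emptyset$. Each arc carries a strictly positive belief $\mathbb P_a(T\mid S)$ and a confidence $0<\beta_a<\infty$. Put $r_a=|\mathcal VS|$ and $d_a=|\mathcal VT|\ge2$. Incompatibility and inconsistency are
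$$\mathrm{Inc}(\mu)=\sum_a\beta_a\sum_s\mu(s)\,\boldsymbol D\big(\mu(T\mid s)\,\|\,\mathbb P_a(T\mid s)\big),\qquad \langle\!\langle\mathcal M\rangle\!\rangle=\min_\mu \mathrm{Inc}(\mu).$$

**Candidate networks.** The candidate $\mu_\theta$ is a BN with one logit $\theta_{y|x}$ per table entry. The *family* of a variable consists of it and its parents.

**Definition 1.** A BN is *cluster-equivalent* for $\mathcal M$ if each $S_a\cup T_a$ lies in a family and, in some topological order, each nonempty parent set lies in the family of an earlier variable.

This covers the junction-tree construction of Anonymous (2026, Appendix B.4).

**The algorithm.** The regularizer is $-\sum_a\lambda_a\sum_s\log\mu_\theta(s)$, with $\lambda_a\ge0$. Anonymous (2026) use a common $\lambda$ and estimate source masses from the batch. We use the direct such estimate, which replaces $\nabla\log\mu_\theta(s)$ by the average score of the samples with source $s$.

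Let $\hat c$ denote counts in $N\ge2$ independent samples $z^1,\dots,z^N$. Put $n=N-1$ and $\kappa_a=N\lambda_a/\beta_a$. The gradient estimate is
$$\hat g=\frac1N\sum_iL_i\nabla\log\mu_\theta(z^i),\qquad L_i=\sum_a\beta_a\left[\log\frac{\hat c(z^i_S,z^i_T)}{\hat c(z^i_S)\,\mathbb P_a(z^i_T\mid z^i_S)}-\frac{\kappa_a}{\hat c(z^i_S)}\right].$$
*Plug-in SGD* is the iteration $\theta_{k+1}=\theta_k-\eta_k\hat g_k$, with fixed $N$ and $\lambda_a$. Its steps are deterministic and positive, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.

## 4 Methodology

We first identify the objective that plug-in SGD descends, then compare its minima with those of $\mathrm{Inc}$. Proofs are in Appendices A and D.

### 4.1 The Objective Behind the Plug-in Gradient

For $B\sim\mathrm{Bin}(n,p)$, let $f_N(p)=\mathbb E\log(1+B)$ and $g_N(p)=\mathbb E\frac1{1+B}$. The mean payoff of a sample with value $z$ is
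$$\ell_\mu(z)=\sum_a\beta_a\big[f_N(\mu(z_S,z_T))-f_N(\mu(z_S))-\kappa_ag_N(\mu(z_S))-\log\mathbb P_a(z_T\mid z_S)\big].\tag{1}$$

**Theorem 1.** *For every BN structure, $\mathbb E\hat g=\nabla_\theta\Phi(\mu_\theta)$, where*
$$\Phi(\mu)=\mathrm{Inc}(\mu)+\frac1N\sum_a\beta_a\,\mathrm H(\hat c_{ST}\mid\hat c_S)-\sum_a\lambda_a\sum_s\mathbb E\,h_{\hat c(s)}.$$
*Here $\mathrm H(\hat c_{ST}\mid\hat c_S)$ is the entropy of the arc's random count table given its row sums, and $h_k$ is the $k$th harmonic number.*

A row that receives no samples has no entropy, so the middle term favors empty rows.

**Example 1.** Let $S,T$ be binary, with no coverage and two arcs $S\to T$ of confidence $1/2$. Both beliefs are uniform at $S=1$. At $S=0$ they are $(0.8,0.2)$ and $(0.2,0.8)$. Setting $S=1$ with $T$ uniform shows that the PDG is consistent.

Now let $\mu$ have $S=0$ and $T$ uniform, so that $\mathrm{Inc}(\mu)=\log1.25$. Jensen's inequality gives
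$$\ell_\mu(0,t)\le\log\big(1.25(1+1/N)\big)<\log2=\ell_\mu(1,t).$$
On the face $S=0$, the function $\Phi$ is symmetric and strictly convex by (3) below. Hence $\mu$ is a strict local minimum of $\Phi$ for every $N\ge2$.

### 4.2 Coverage as Normalization

A sample counts itself. If the other samples have counts $B_t$ in its row, with total $B$, it is scored by $(1+B_t)/(1+B)$. These numbers sum to $1+\frac{d-1}{1+B}$, so rare rows are overcharged. Coverage multiplies them by $e^{-\kappa/(1+B)}$, which removes the excess for every $B\geq 0$ exactly when $\kappa\ge d-1$. This is twice the constant suggested by the classical entropy bias $(d-1)/2N$ (Miller, 1955).

**Definition 2.** For $B\sim\mathrm{Poisson}(x)$, let $f(x)=\mathbb E\log(1+B)$ and $g(x)=\mathbb E\frac1{1+B}$. The *coverage deficit* is
$$\Delta_d(\kappa)=\sup_{x\ge0}\Big[\log\big(1+(d-1)e^{-f(x)}\big)-\kappa g(x)\Big].$$
Set $\varepsilon_a=0$ if $\kappa_a\ge d_a-1$, and $\varepsilon_a=\Delta_{d_a}(\kappa_a)+(d_a+1)n^{-1/3}$ otherwise.

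**Theorem 2.** *The deficit equals $\log d$ at $\kappa=0$, is positive for $\kappa<d-1$, and is zero for $\kappa\ge d-1$. For all joint distributions $\mu,\nu$,*
$$\mathrm{Inc}(\mu)-\mathrm{Inc}(\nu)\le\mathbb E_\mu\ell_\mu-\mathbb E_\nu\ell_\mu+\sum_a(\lambda_ar_a+\beta_a\varepsilon_a).\tag{2}$$

The error term is uniform over the simplex, including its boundary, and does not depend on the beliefs.

**Corollary 3.** *Suppose $\kappa_a\ge d_a-1$ for every arc. Every local minimum of $\Phi$ on the simplex has incompatibility at most $\langle\!\langle\mathcal M\rangle\!\rangle+\sum_a\lambda_ar_a$. For an arbitrary BN structure, no replacement of a single table lowers the incompatibility of a local minimum of $\Phi$ in that family by more than $\sum_a\lambda_ar_a$.*

**Rao–Blackwellization.** The second estimator of Anonymous (2026) replaces the empirical conditional by the average of $\mu(t\mid s,z^i_{W_a})$ over samples with source $s$, for a chosen set of variables $W_a$. For this estimator, less coverage can suffice.

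**Proposition 4.** *Let $\mu$ be positive and put $d_a^{\rm eff}=\max_s\sum_t\max_w\mu(t\mid s,w)\in[1,d_a]$. If $\kappa_a\ge d_a^{\rm eff}-1$ for every arc, then the mean Rao–Blackwellized payoff satisfies (2) with all $\varepsilon_a=0$.*

The quantity $\log d_a^{\rm eff}$ is the conditional maximal leakage from $W_a$ to $T$ (Issa et al., 2020).

## 5 Results

### 5.1 Convergence at a Fixed Batch Size

Logit gradients also vanish near suboptimal faces of the simplex, so Corollary 3 alone does not control SGD. Appendix B shows that SGD does not stall at them.

**Theorem 5.** *Fix the arcs, confidences, $N$, coefficients $\lambda_a$, and a cluster-equivalent BN. For Lebesgue-almost all beliefs and every initialization, the arc marginals of plug-in SGD converge almost surely, and*
$$\lim_k\mathrm{Inc}(\mu_{\theta_k})\le\langle\!\langle\mathcal M\rangle\!\rangle+\sum_a(\lambda_ar_a+\beta_a\varepsilon_a).$$
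*In particular, $\lambda_a=\beta_a(d_a-1)/N$ gives*
$$\lim_k\mathrm{Inc}(\mu_{\theta_k})\le\langle\!\langle\mathcal M\rangle\!\rangle+\frac1N\sum_a\beta_a\,r_a(d_a-1).$$

The last sum counts the free parameters of the beliefs, weighted by confidence. To handle *every* PDG, first perturb its beliefs at random, with a density, by factors within $e^{\pm1/N}$. This changes $\mathrm{Inc}$ uniformly by at most $\sum_a\beta_a/N$, and so adds at most twice that to the bound. Appendix D extends the theorem to the batch-mean baseline.

### 5.2 Failure Below the Threshold

A *naive Bayes PDG* has a binary root $S$, leaves $T_1,\dots,T_m$ with $d$ values each, and unit-confidence arcs $\emptyset\to S$ and $S\to T_j$. It is always consistent, and its own graph is cluster-equivalent. We use that graph as the candidate, with a common coefficient $\lambda=\kappa/N$.

**Theorem 6.** *Let $0\le\kappa<d-1$ and $0<\delta_0<\Delta_d(\kappa)$. There are $\gamma>0$, $N_0$, and for each $m$ a nonempty open set of naive Bayes PDGs with the following property. If $N_0\le N\le e^{\gamma m}$, then plug-in SGD from uniform initialization satisfies*
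$$\liminf_k\mathrm{Inc}(\mu_{\theta_k})\ge\delta_0(m+1)$$
*with probability tending to one as $\sum\eta_k^2\to0$.*

The proof is in Appendix C. The total confidence is $m+1$ and open sets have positive measure, so the constant $\Delta_d(\kappa)$ in Theorem 5 is optimal.

On almost all of these same PDGs, $\kappa=d-1$ gives error at most $2(d-1)/N$ per unit of confidence. For a small fixed error per unit of confidence, the batch size beyond which success is guaranteed is therefore independent of $m$ at the threshold and exponential in $m$ below it.

For $N=128{,}000$, $\beta=1$ and $d=2,\dots,6$, the threshold ranges from $0.8\times10^{-5}$ to $3.9\times10^{-5}$. The final plug-in coefficient that Anonymous (2026) chose experimentally in this setting is $10^{-5}$. They use Adam and annealing, so the agreement is only suggestive.

## 6 Conclusion

Coverage corrects a normalization error in the plug-in gradient, and $\beta(d-1)/N$ is exactly the amount required. Our convergence theorem gives no rate. It does not cover Adam, annealed coefficients, or BNs that are not cluster-equivalent. For the Rao–Blackwellized estimator we prove only inequality (2), and its dynamics remain open.

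## A The Objective and the Deficit

### A.1 Proof of Theorem 1

Let $F(p)=\int_0^pf_N$ and $G(p)=\int_0^pg_N$. For $C\sim\mathrm{Bin}(N,p)$, $B\sim\mathrm{Bin}(n,p)$ and any function $\phi$,
$$\tfrac{\mathrm d}{\mathrm dp}\mathbb E\phi(C)=N\,\mathbb E[\phi(B+1)-\phi(B)].$$
Hence $\mathbb E\log C!=NF(p)$ and $\mathbb Eh_C=NG(p)$. Given their sums, the rows of a count table are independent multinomials, so
$$\mathrm H(\hat c_{ST}\mid\hat c_S)=\sum_{s,t}\mathbb E\log\hat c(s,t)!-\sum_s\mathbb E\log\hat c(s)!+N\,\mathrm H_\mu(T\mid S).$$
Substituting into the definition of $\Phi$ cancels $\mathrm H_\mu(T\mid S)$ and leaves the polynomial
$$\Phi=\sum_a\beta_a\Big[\sum_{s,t}\big(F(\mu(s,t))-\mu(s,t)\log\mathbb P_a(t\mid s)\big)-\sum_s(F+\kappa_aG)(\mu(s))\Big].\tag{3}$$
Thus $\partial\Phi/\partial\mu(z)=\ell_\mu(z)$. By exchangeability, $\mathbb E\hat g=\sum_z\ell_\mu(z)\nabla\mu_\theta(z)$, and the chain rule finishes the proof. ∎

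### A.2 Binomial and Poisson estimates

**Lemma 1.**

(a) *$g_N(p)\le1/(Np)$ and $-\log g_N(p)\le f_N(p)\le\log(1+np)$. Likewise, $g(x)=(1-e^{-x})/x$ and $-\log g(x)\le f(x)\le\log(1+x)$.*

(b) *$f_N(p\pi)-f_N(p)\ge\log\pi$ for $0<\pi\le1$.*

(c) *Both $|f_N(p)-f(np)|$ and $|g_N(p)-g(np)|$ are at most $n^{-1/3}$.*

(d) *$\sum_{t=1}^de^{f(x_t)}\le e^{f(\sum_tx_t)}+d-1$ for all $x_t\ge0$.*

*Proof.* (a) Direct summation gives $g_N(p)=(1-(1-p)^N)/(Np)$ and the formula for $g$. The rest is Jensen's inequality.

(b) Let $B\sim\mathrm{Bin}(n,p)$ and, given $B$, let $B'\sim\mathrm{Bin}(B,\pi)$. Then $B'\sim\mathrm{Bin}(n,p\pi)$, and (a) gives $\mathbb E[\log(1+B')\mid B]\ge\log((1+B)\pi)$.

(c) Put $x=np$. If $x\ge n^{1/3}$, both $f$-values lie in $[\log x,\log(1+x)]$ and both $g$-values lie in $[0,1/x]$. Otherwise, couple each Bernoulli$(p)$ summand to a Poisson$(p)$ variable at expected distance $2(e^{-p}-1+p)\le p^2$. The sums are then at expected distance at most $x^2/n\le n^{-1/3}$, and both integrands are 1-Lipschitz.

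(d) Let $w(u)=-u/\log(1-u)=\int_0^1(1-u)^s\,\mathrm ds$. Frullani's integral gives $\log\frac{k+2}{k+1}=\int_0^1(1-u)^kw(u)\,\mathrm du$. Averaging over $k\sim\mathrm{Poisson}(x)$ gives $f'(x)=\int_0^1e^{-xu}w(u)\,\mathrm du$.

The function $w$ is concave with $w(0)=1$, so $\log w$ is subadditive. Therefore
$$f'(x)^2\ge\int_0^1e^{-xu}\int_0^uw(v)w(u-v)\,\mathrm dv\,\mathrm du\ge\int_0^1e^{-xu}\,u\,w(u)\,\mathrm du=-f''(x).$$
So $e^f-1$ is convex. It vanishes at zero, and is therefore superadditive. ∎

### A.3 Proof of Theorem 2 and Corollary 3

By Lemma 1(a), the bracket in Definition 2 is at most $(d-1-\kappa)g(x)$, and $x$ times the bracket tends to $d-1-\kappa$ as $x\to\infty$. Together with $f\ge f(0)=0$, this proves the claims about $\Delta_d$.

Lemma 1(b) and $p\,g_N(p)\le1/N$ give
$$\mathbb E_\mu\ell_\mu\ge\mathrm{Inc}(\mu)-\sum_a\lambda_ar_a.\tag{4}$$

Fix an arc and a row $s$. Put $q_t=\exp[f_N(\mu(s,t))-f_N(\mu(s))-\kappa_ag_N(\mu(s))]$. We claim that $\sum_tq_t\le e^{\varepsilon_a}$.

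If $\kappa_a\ge d_a-1$, let $B_t$ count $(s,t)$ in $n$ samples and let $B=\sum_tB_t$. By Jensen's inequality,
$$\sum_tq_t\le\mathbb E\Big[\sum_t\frac{1+B_t}{1+B}\,e^{-\kappa_a/(1+B)}\Big]=\mathbb E\Big[\Big(1+\frac{d_a-1}{1+B}\Big)e^{-\kappa_a/(1+B)}\Big]\le1.$$
Otherwise, Lemma 1(c,d) gives $\log\sum_tq_t\le\Delta_{d_a}(\kappa_a)+(2+\kappa_a)n^{-1/3}\le\varepsilon_a$.

Gibbs' inequality now gives $\sum_t\nu(t\mid s)\log q_t\le\sum_t\nu(t\mid s)\log\nu(t\mid s)+\varepsilon_a$. Summing with weights $\beta_a\nu(s)$ yields
$$\mathbb E_\nu\ell_\mu\le\mathrm{Inc}(\nu)+\sum_a\beta_a\varepsilon_a.\tag{5}$$
Inequalities (4) and (5) give (2).

In both cases of Corollary 3, the segment from the local minimum $\mu$ to its competitor $\nu$ is feasible, because a BN joint is linear in each table. The directional derivative $\mathbb E_\nu\ell_\mu-\mathbb E_\mu\ell_\mu$ is therefore nonnegative, and (2) applies. ∎

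## B Convergence of Plug-in SGD

### B.1 Generic beliefs

Let $\bar\mu$ be the vector of all arc marginals $\mu(s,t)$. By (3), $\Phi=\Psi(\bar\mu)-\langle v,\bar\mu\rangle$, where $v=(\beta_a\log\mathbb P_a(t\mid s))$ and $\Psi$ is a polynomial independent of the beliefs. For nonempty $\mathcal Z\subseteq\mathcal{VX}$, let $A_{\mathcal Z}$ be the affine hull of the vectors $\bar\mu$ with $\mu$ supported in $\mathcal Z$.

**Lemma 2.** *For almost all beliefs, the restriction of $\Phi$ to each $A_{\mathcal Z}$ has finitely many critical points.*

*Proof.* We may assume $\dim A_{\mathcal Z}>0$. Let $\Pi$ project orthogonally onto its direction space. Critical points solve $\Pi\nabla\Psi(\bar\mu)=\Pi v$, and the left side is a polynomial map between spaces of equal dimension. Its critical values form a semialgebraic set, which is null by Sard's theorem and hence lies in a proper algebraic set. A regular value has a discrete semialgebraic preimage, which is finite. So there is a nonzero polynomial $R$ such that $R(v)\ne0$ implies the conclusion for all $\mathcal Z$.

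As a function of the beliefs, $R(v)$ is analytic on a connected domain, so it suffices to show that it is not identically zero. A product of Zariski-dense sets is Zariski dense, so we may treat one row at a time.

Suppose a nonzero polynomial $R_1$ vanishes on $\{v\in\mathbb R^d:\sum_te^{v_t}=1\}$. Since $v_d\ne0$ on this set, we may divide out powers of $v_d$ and assume $R_1(\cdot,0)\not\equiv0$. Fix $\xi\in(0,\infty)^{d-1}$ and set $v_t=-\tau\xi_t$ for $t<d$. Then $v_d$ is exponentially small as $\tau\to\infty$, so the polynomial $\tau\mapsto R_1(-\tau\xi,0)$ tends to zero and must vanish identically. This holds for every $\xi$, which is a contradiction. ∎

### B.2 A single softmax row

**Lemma 3.** *Suppose that*
$$\theta^{k+1}_y=\theta^k_y-w_k\pi^k_y(Q^k_y-V^k)+\xi^k_y,\qquad\pi^k=\mathrm{softmax}(\theta^k),\quad V^k=\sum_y\pi^k_yQ^k_y,$$
*where $Q^k$ is bounded, $0\le w_k\to0$, $\sum w_k=\infty$, and $\sum\xi^k$ converges. Then:*

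(a) *$\sum_kw_k\pi^k_y=\infty$ for every $y$;*

(b) *if $Q^k\to Q$, then $V^k\to\min_yQ_y$.*

*Proof.* Put $\vartheta^k=\theta^k+\sum_{j\ge k}\xi^j$ and $Z_k=\sum_ye^{\vartheta^k_y}$. The increments of $\vartheta_y$ are $-w_k\pi^k_y(Q^k_y-V^k)$, so $\sum_y\vartheta^k_y$ is constant. Also $\pi^k_y=(1+o(1))e^{\vartheta^k_y}/Z_k$.

We first show that $\sum w_k/Z_k=\infty$. Otherwise, the increments of $\vartheta_y$ at times when $\vartheta_y\le0$ are absolutely summable. All increments are bounded, so each coordinate is bounded below. Their sum is constant, so $Z_k$ is bounded. This contradicts $\sum w_k=\infty$.

(a) If $\sum w_k\pi^k_y<\infty$, then $\vartheta_y^k$ converges. This gives $\sum w_k/Z_k<\infty$, a contradiction.

(b) Let $y$ attain $Q_*=\min Q$. Suppose $\liminf V^k>Q_*$. Then the increments of $\vartheta_y$ tend to zero and are eventually at least a positive multiple of $w_ke^{\vartheta^k_y}/Z_k$. So $e^{-\vartheta_y}$ eventually falls by a positive multiple of $w_k/Z_k$ at every step. This is impossible for a positive sequence, so $\liminf V^k=Q_*$.

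Let $J(\theta)=\sum_y\mathrm{softmax}(\theta)_yQ_y$. Its gradient is Lipschitz, with coordinates $\mathrm{softmax}(\theta)_y(Q_y-J)$. Thus $V^k-J(\vartheta^k)\to0$ and
$$J(\vartheta^{k+1})-J(\vartheta^k)=-w_k\big(\|\nabla J(\vartheta^k)\|^2+o(1)\big).$$
For small $\gamma>0$, the interval $[Q_*+\gamma,Q_*+2\gamma]$ contains no $Q_y$. So $\|\nabla J\|$ is bounded away from zero whenever $J$ lies in it. The increments of $J(\vartheta^k)$ tend to zero, so eventually it cannot cross this interval upward. Hence $\limsup V^k\le Q_*+2\gamma$ for all small $\gamma$. ∎

### B.3 Proof of Theorem 5

**Elimination.** Assign each arc to a family containing it, so that $\ell_\mu=\sum_Y\ell_Y$ with $\ell_Y$ a function of the family of $Y$. Attach each variable that has parents to an earlier variable whose family contains them. Let $\pi$ denote the BN tables. In reverse order, define
$$Q_Y=\ell_Y+\sum_{Y'\text{ attached to }Y}V_{Y'},\qquad V_Y(x)=\sum_y\pi(y\mid x)Q_Y(x,y).$$
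Summing over $Y$ gives
$$\ell_\mu=\sum_{Y\text{ parentless}}V_Y+\sum_Y(Q_Y-V_Y).\tag{6}$$
Under forward sampling, both $Q_Y-V_Y$ and the scores of the logits of $Y$ are martingale differences at step $Y$. So the first sum in (6) equals $\mathbb E_\mu\ell_\mu$, and orthogonality gives
$$\partial\Phi/\partial\theta_{y|x}=\mu(x)\,\pi(y\mid x)\,\big(Q_Y(x,y)-V_Y(x)\big).\tag{7}$$

If the averages defining $V_Y$ are replaced by minima, (6) still holds. The terms $Q_Y-V_Y$ are then nonnegative, and choosing values in forward order makes them all zero. The first sum then equals $\min_z\ell_\mu(z)$.

**The marginals converge.** Write $\mu_k=\mu_{\theta_k}$. For a bounded objective with Lipschitz gradient, bounded unbiased gradient estimates, and our step sizes, the gradient tends to zero almost surely (Bertsekas & Tsitsiklis, 2000, Proposition 3). These hypotheses hold because $\Phi$ is a polynomial in softmax outputs.

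Consider any limit point of the BN tables, with joint $\mu$. By (7), $Q_Y=V_Y$ on every family value of positive probability. By (6), $\ell_\mu$ is constant on $\mathcal Z=\operatorname{supp}\mu$, so $\bar\mu$ is critical on $A_{\mathcal Z}$. By Lemma 2, the bounded sequence $\bar\mu_k$ has finitely many limit points. Its increments tend to zero, so it converges. Hence every $\ell_Y$ converges.

**The limit has no descent direction.** By (7), each row of logits has the form of Lemma 3, with $w_k=\eta_k\mu_k(x)$. The noise series is an $L^2$-bounded martingale, so it converges almost surely.

We claim that $\sum_k\eta_k\mu_k(x)=\infty$ for every row. This is immediate for parentless variables. For any other variable, $\mu_k(x)$ is at least the probability of a fixed value of an earlier family. The claim follows by forward induction using Lemma 3(a).

Backward induction using Lemma 3(b) now shows that every $Q_Y$ and $V_Y$ converges to its counterpart in the recursion with minima. Therefore $\mathbb E_{\mu_k}\ell_{\mu_k}-\min_z\ell_{\mu_k}(z)\to0$. Apply (2) with $\nu$ a minimizer of $\mathrm{Inc}$. Since $\mathrm{Inc}$ is continuous in $\bar\mu$, the theorem follows. ∎

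## C Proof of Theorem 6

A small fraction of leaves with steep beliefs first makes $S=1$ rare. While it is rare, every leaf's conditional moves toward a point mass. These conditionals then keep $S=1$ rare. We prove this for the gradient flow of $\Phi$ and then pass to SGD.

### C.1 Construction

Put $c(b)=\log(1+(d-1)e^{-b})$ and fix $\delta\in(\delta_0,\Delta_d(\kappa))$. By Definition 2 and continuity, there are $0<x_0<x_1$, $b>0$, $\omega\in(0,1/4)$ and $\sigma>0$ with
$$b-f(x_1)\ge2\sigma,\qquad(1-2\omega)c(b)-\kappa g(x_0)-\delta\ge2\sigma.$$
Let $K=\log d+\kappa+\delta+1$. Choose, in order:

1. $\gamma\in(0,1/2]$ with $5\gamma x_1<\sigma(x_1-x_0)$;
2. $\tau_1>1$ such that the distribution proportional to $(\rho,1,\dots,1)$ has entropy at most $\gamma$ whenever $\rho\ge\sigma(\tau_1-1)/d$;
3. $b'\ge b$ with $2K\tau_1-\frac\omega2\log(1+b')\le-1$.

Set $b_j=b'$ for $\lceil\omega m\rceil$ leaves and $b_j=b$ for the rest. The beliefs are
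$$\frac{\mathbb P(S=0)}{\mathbb P(S=1)}=e^{-\delta m},\qquad\mathbb P(T_j\mid0)\text{ uniform},\qquad\mathbb P(T_j\mid1)\propto(1,e^{-b_j},\dots,e^{-b_j}).$$

Put $p_i=x_i/n$, and define the nondecreasing function $\psi(p)=\frac1m\sum_jc(b_j)-\kappa g_N(p)-\delta$. Taking $N_0$ large also makes $m\ge(\log N)/\gamma$ large. By Lemma 1(c), we may therefore assume
$$b-f_N(p_1)\ge\sigma,\qquad\psi(p_0)\ge\sigma,\qquad N^{-2}\le p_0<p_1\le\tfrac12,\qquad2d/N\le\gamma.\tag{8}$$

### C.2 Equations of the flow

Start the gradient flow at zero logits. By symmetry, the rows at $S=0$ stay uniform, and $\mu(T_j\mid1)\propto(\rho_j,1,\dots,1)$. Write $H_j$ for the entropy of this row and $\alpha_j=(d-1)/(\rho_j+d-1)$ for its mass off the first value. Put $p=\mu(S=1)$ and $u=\log\frac p{1-p}$.

Let $\tau$ be the integral of $p$ over flow time, and let primes on $u$ and $\rho_j$ denote $\tau$-derivatives. Equations (1) and (7) give
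$$\rho_j'=d(1-\alpha_j)^2\Big[b_j+f_N\big(\tfrac{p\alpha_j}{d-1}\big)-f_N\big(p(1-\alpha_j)\big)\Big],$$
$$u'=-2m(1-p)\Gamma,\qquad\Gamma=\frac1m\sum_jC_j-\delta+e(p).$$
Here $C_j$ is the mean payoff of leaf $j$ given $S=1$, and
$$e(p)=\frac{f_N(p)-f_N(1-p)}m-\Big[f_N\big(\tfrac{1-p}d\big)-f_N(1-p)+\log d-\kappa g_N(1-p)\Big].$$
The time $\tau$ tends to infinity. Otherwise, since $u'$ is bounded, $p$ would stay bounded away from zero and its integral would diverge.

The first term of $e$ has absolute value at most $(\log N)/m\le\gamma$. For $p\le1/2$, Lemma 1(a,b) bounds the bracket in absolute value by $2d/N$. Hence $|e(p)|\le2\gamma$ for $p\le1/2$. Lemma 1(b) also gives
$$C_j\ge c(b_j)+b_j\alpha_j-H_j-\kappa g_N(p).\tag{9}$$

At $\rho_j=1$ we have $\rho_j'>0$, so $\rho_j\ge1$ always. The bracket in $\rho_j'$ therefore lies in $[b_j-f_N(p),b_j]$, and $1-\alpha_j\ge1/d$. In particular $\rho_j\le1+db_j\tau$, and we obtain
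$$\alpha_j\ge\frac1{2(1+b_j\tau)}\ \text{ always},\qquad\rho_j'\ge\frac\sigma d\ \text{ when }p\le p_1.\tag{10}$$

### C.3 Collapse and confinement

Let $U(\tau)=2K\tau-\frac\omega2\log(1+b'\tau)$. While $u\le0$, (9) and (10) give $\Gamma\ge\frac{\omega b'}{2(1+b'\tau)}-K$, and hence $u'\le mU'$.

The function $U$ is convex, $U(0)=0$, and $U\le-1$ on $[1,\tau_1]$. So $U'(0)<0$ and $U<0$ on $(0,\tau_1]$. It follows that $u\le mU$ throughout $[0,\tau_1]$. On $[1,\tau_1]$ we thus have $p\le e^{-m}\le N^{-2}\le p_0$. By (10) and the choice of $\tau_1$, every $H_j$ is at most $\gamma$ at time $\tau_1$.

From then on, as long as $p\le p_1$, each $\rho_j$ increases and (9) gives $\Gamma\ge\psi(p)-3\gamma$. This is positive on $[p_0,p_1]$, so $p\le p_0$ for all $\tau\ge\tau_1$. By (10), $\alpha_j\to0$. Therefore
$$\Gamma-\psi(p)-e(p)\to0.\tag{11}$$

### C.4 A barrier

Let $\varphi(p)$ be the value of $\Phi$ when $\mu(S=1)=p$, the rows at $S=0$ are uniform, and the rows at $S=1$ are point masses on the first value. Then $\mathrm d\varphi/\mathrm dp=m(\psi+e)$, and $\Phi-\varphi(p)\to0$ along the flow.

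Moreover, $\varphi(p_1)$ is the minimum of $\Phi$ subject to $\mu(S=1)=p_1$. To see this, minimize (3) one row at a time. A row at $S=0$ contributes a symmetric convex function, so uniform is optimal. In a row at $S=1$, moving mass to the first value has derivative at most $f_N(p_1)-b_j<0$.

There are arbitrarily late times at which $\psi(p)\ge-3\gamma$. Otherwise (11) would give $\Gamma\le-\gamma/2$ eventually, so $u\to\infty$, contradicting $p\le p_0$. At such times, monotonicity of $\psi$ and (8) give
$$\varphi(p_1)-\varphi(p)\ge m\big[\sigma(p_1-p_0)-5\gamma p_1\big]>0.$$
So in finite time the flow reaches a point $\theta^*$ with
$$\mu_{\theta^*}(S=1)<p_1,\qquad\Phi(\mu_{\theta^*})<\min\{\Phi(\mu):\mu(S=1)=p_1\}.\tag{12}$$

Whenever $p<p_1$, the root arc alone gives $\mathrm{Inc}\ge(1-p_1)\delta m-\log2$. For large $N_0$, this is strictly greater than $\delta_0(m+1)$. This bound and (12) persist under small changes of the beliefs. For each $m$ there are finitely many admissible $N$, so one open neighborhood works for all of them.

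### C.5 From the flow to SGD

Let $\zeta=\sum\eta_k^2$ and $\xi_k=-\eta_k(\hat g_k-\nabla\Phi(\theta_k))$. Let $k^*$ be the first index at which the accumulated step size reaches the flow time of $\theta^*$.

As $\zeta\to0$, the steps tend to zero uniformly. By Kolmogorov's inequality, the partial sums of $\xi_k$ also tend to zero uniformly, in probability. Grönwall's inequality then gives $\theta_{k^*}\to\theta^*$ in probability.

Smoothness gives
$$\Phi(\theta_{k+1})\le\Phi(\theta_k)+\langle\nabla\Phi(\theta_k),\xi_k\rangle+O(\eta_k^2).$$
A second use of Kolmogorov's inequality shows that $\sup_{k\ge k^*}\Phi(\theta_k)-\Phi(\theta_{k^*})\to0$ in probability. Since $\Phi$ is Lipschitz, the same holds along the segments joining consecutive iterates.

By (12), with probability tending to one, this path never meets $\{p=p_1\}$ after $k^*$. On that event, $\mathrm{Inc}\ge\delta_0(m+1)$ at every later iterate. ∎

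## D Estimator Variants

### D.1 Proof of Proposition 4

It suffices to prove (4) and (5), with $\varepsilon_a=0$, for the new payoff. Fix an arc and write $\hat\mu(t\mid s)$ for its Rao–Blackwellized estimate.

For (5), fix $s$ and condition on samples $2,\dots,N$. Let $B$ of them have source $s$, and let $R_t$ be the sum of $\mu(t\mid s,z^i_W)$ over those samples. Then $\sum_tR_t=B$. Put
$$q_t=\frac{\max_w\mu(t\mid s,w)+R_t}{1+B}\,e^{-\kappa_a/(1+B)}.$$
A first sample with values $(s,t)$ has arc payoff at most $\beta_a\log(q_t/\mathbb P_a(t\mid s))$, whatever its value of $W$. Also
$$\sum_tq_t\le\Big(1+\frac{d_a^{\rm eff}-1}{1+B}\Big)e^{-\kappa_a/(1+B)}\le1.$$
Apply Gibbs' inequality and average over the other samples.

For (4), condition on all pairs $(z^i_S,z^i_W)$, which determine $\hat\mu$. The batch average of the logarithmic term has conditional mean
$$\sum_s\frac{\hat c(s)}N\,\boldsymbol D\big(\hat\mu(T\mid s)\,\|\,\mathbb P_a(T\mid s)\big).$$
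Given the sources alone, $\hat\mu(T\mid s)$ has mean $\mu(T\mid s)$ for each observed $s$. By convexity, the expectation of the display is at least $\sum_s\mu(s)\boldsymbol D(\mu(T\mid s)\,\|\,\mathbb P_a(T\mid s))$. The batch average of the coverage term is $-\lambda_a$ times the number of observed rows, which is at least $-\lambda_ar_a$. ∎

### D.2 The batch-mean baseline

The centered estimator of Anonymous (2026) replaces $L_i$ by $L_i-\frac1n\sum_{j\ne i}L_j$. Its mean payoff is $\ell_\mu-\chi_\mu$, where $\chi_\mu(z)=\mathbb E[L_2\mid z^1=z]$. Since
$$\nabla\,\mathbb EL_1=\sum_z(\ell_\mu+n\chi_\mu)(z)\,\nabla\mu_\theta(z),$$
the centered estimator is unbiased for the gradient of $(N\Phi-\mathbb EL_1)/n$.

This is again a belief-independent polynomial in $\bar\mu$ minus $\langle v,\bar\mu\rangle$. Its mean payoff is again a sum of arc terms, continuous in $\bar\mu$. So Appendix B applies with $\ell_\mu-\chi_\mu$ in place of $\ell_\mu$, up to the final use of (2).

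Let $c$ denote counts among samples $2,\dots,N$. Adding $z^1=z$ changes an arc's bracket in $L_2$ by at most
$$\frac{\mathbf 1[z^2_{ST}=z_{ST}]}{c(z^2_{ST})}+(1+\kappa_a)\frac{\mathbf 1[z^2_S=z_S]}{c(z^2_S)}$$
in absolute value. By exchangeability, each fraction has mean at most $1/n$. Hence $\chi_\mu$ is within $\sum_a\beta_a(2+\kappa_a)/n$ of a constant. Theorem 5 therefore holds for the centered estimator with the additional error $2\sum_a\beta_a(2+\kappa_a)/n$. ∎
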